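# PASSCoDe-Wild under Arbitrary Schedules: Sharp Convergence Thresholds and Backward Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

PASSCoDe-Wild runs dual coordinate descent on several threads with no locks and no atomic operations, so some writes to the shared primal vector are lost. Hsieh, Yu and Dhillon showed that if it converges, its limit solves a problem with a perturbed regularizer. They left open whether it converges and how large the perturbation is. We answer both questions for $1/\gamma$-smooth losses, without assuming that memory conflicts are independent or stationary.

Let $\Lambda$ be the squared spectral norm of the entrywise absolute value of the data matrix, and let delays be moderate. If $\gamma^2\gtrsim\Lambda$, the algorithm converges at the serial rate under every schedule that is blind to the sampled instance, however many writes are lost. This threshold is sharp: below it, a fixed periodic two-thread schedule can make the squared-hinge SVM diverge in expectation. More generally, we determine how much the loss probabilities may vary over time and across instances, with matching counterexamples for $\gamma\gtrsim1$. We also bound the backward error, and show that when this bound is small, logarithmically many barriers suffice to solve the unperturbed problem at the serial rate.

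## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of a matrix $X$, and let $\ell_1,\dots,\ell_n$ be convex losses. We study the primal and dual problems

$$\min_w P(w):=\tfrac12\|w\|^2+\sum_i\ell_i(x_i^Tw),\qquad \min_\alpha D(\alpha):=\tfrac12\|X^T\alpha\|^2+\sum_i h_i(\alpha_i),$$

where $h_i(a)=\ell_i^*(-a)$. We take $\|x_i\|=1$, since norms can be absorbed into the losses. Unless stated otherwise, each $\ell_i'$ is $1/\gamma$-Lipschitz. With penalty parameter $C$, the squared hinge loss has $\gamma=1/(2C)$ and the logistic loss has $\gamma=4/C$. Put

$$\Lambda=\||X|\|^2\in[1,n],\qquad N=n(1+1/\gamma),\qquad L=\log(e+\Lambda/\gamma),$$

where $|X|$ is taken entrywise. When the features are nonnegative before multiplication by the labels, $\Lambda=\|X\|^2$.

Stochastic dual coordinate descent (DCD) reduces the error by a constant factor every $N$ updates [12]. Its updates are cheap because it maintains $w=X^T\alpha$. Hsieh, Yu and Dhillon [6] parallelized it in three ways. The fastest, *PASSCoDe-Wild*, updates $w$ with plain loads and stores. An overwritten store then breaks the relation $w=X^T\alpha$, and nothing restores it. Their backward error analysis assumes that a limit $(\hat w,\hat\alpha)$ exists, and shows that $\hat w$ is optimal for the regularizer $\frac12\|w+\epsilon\|^2$, where $\epsilon=X^T\hat\alpha-\hat w$. It gives no bound on $\epsilon$.

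We show that convergence is governed by the *variation* of the loss probabilities. Let $\rho$ measure their variation over time and $\sigma$ their dependence on the sampled instance. Our contributions are as follows.

- **Convergence.** For moderate delays, Wild converges at the serial rate whenever
$$\frac{\rho^2\Lambda}{\gamma(1+\gamma)}+\frac{\sigma^2\Lambda}{\gamma}$$
is below an absolute constant (Theorem 1). In particular, $C\lesssim\Lambda^{-1/2}$ suffices for every schedule with $\sigma=0$.
- **Backward error.** We bound the perturbation and the suboptimality of the limit (Theorem 2), and remove both by iterative refinement (Corollary 2). Corollary 3 gives a finite-time bound for the hinge loss.
- **Least squares.** If reads are current and loss probabilities are fixed in advance, the much weaker condition $\rho^2L\lesssim1$ suffices (Theorem 3).
- **Sharpness.** With only two threads, neither term above can be improved by more than a constant factor for $\gamma\gtrsim1$. For $\rho=1$ this holds even for a deterministic periodic schedule (Theorem 4).

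Throughout, $c$ and $K$ denote sufficiently small and sufficiently large absolute constants, and $\lesssim$ hides an absolute constant.

## 2 Related Work

**Asynchronous methods with atomic writes.** Liu and Wright [8] and Cheung, Cole and Tao [2] analyze coordinate descent with stale reads. Mania et al. [10] and Leblond et al. [7] compare the vector read by a thread with a virtual iterate, a device we also use. In these analyses every write eventually takes effect. Zhang and Hsieh [14] observed that PASSCoDe can diverge with many threads, attributed this mainly to delays, and proposed a modified algorithm. Our counterexamples have no stale reads, so they fail for a different reason.

**Lost and mismatched updates.** Zhao, Zhang and Li [15] model overwriting in primal stochastic gradient methods by random diagonal masks with a fixed conditional mean. This corresponds to $\rho=\sigma=0$, and their methods have no primal-dual relation to maintain. Lorenz, Rose and Schöpfer [9] give spectral conditions for the Kaczmarz method with a fixed mismatched adjoint, which is close to our parameter $\sigma$. For Wild itself, the closest published result we know is the conditional statement [6, Theorem 3].

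**Tools.** The comparison between one-step progress and the duality gap is due to Shalev-Shwartz and Zhang [12]. The duality gap is a known Lyapunov function for best-response dynamics [5]. Our factor $\sqrt L$ parallels the path length bound for quadratics in [4]. Iterative refinement is classical [13], and our periodic counterexample is inspired by Brownian ratchets [11].

## 3 Algorithms

### 3.1 PASSCoDe-Wild

Each thread repeats three steps.

1. Draw $i$ uniformly and read the shared vector, obtaining $\hat w$.
2. Compute $\delta=\arg\min_\delta\{\frac12\delta^2+\delta x_i^T\hat w+h_i(\alpha_i+\delta)\}$ and add it to $\alpha_i$.
3. For each $k$ with $x_{ik}\ne0$, in any order, load $w_k$, add $\delta x_{ik}$, and store the result.

A store in step 3 erases whatever was stored to $w_k$ since the corresponding load. We number the updates $t=0,1,\dots$, with indices $i_t$, reads $\hat w^t$ and steps $\delta_t$. As in [6], step 2 uses the current value of $\alpha_i$, and $\alpha^0$ is feasible.

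### 3.2 Memory Conflicts

Let the diagonal $0/1$ matrix $S_t$ record which writes of update $t$ survive. The following is the bounded delay assumption of [6], extended to allow lost writes.

**Assumption 1.** There are a filtration $(\mathcal F_t)$ and an integer $0\le\tau\le n$ with these properties. The index $i_t$ is uniform given $\mathcal F_t$ and is $\mathcal F_{t+1}$-measurable. The matrix $S_t$ is $\mathcal F_{t+\tau+1}$-measurable. The read $\hat w^t$ is determined by $\mathcal F_t$ and $i_t$, and

$$\hat w^t=w^0+\sum_{s<t-\tau}\delta_sS_sx_{i_s}+\sum_{t-\tau\le s<t}\delta_sR_{t,s}x_{i_s}$$

for some diagonal $0/1$ matrices $R_{t,s}$.

Thus a write may be visible for a while and then disappear, and its fate may depend on later samples. We factor the survival probabilities as

$$E[S_t\mid\mathcal F_t,\,i_t=i]=\Pi\,(I-A_t)(I-B_{t,i}).\tag{1}$$

Here $\Pi$ is a fixed diagonal matrix with entries in $[\pi_{\min},1]$, where $\pi_{\min}>0$. The matrices $A_t$ and $B_{t,i}$ are diagonal and $\mathcal F_t$-measurable, with entries in $[0,\rho]$ and $[0,\sigma]$, where $\rho,\sigma\le1$. Let $p$ bound all the conditional loss probabilities. Equation (1) is no restriction, since $\Pi=I$, $\rho=0$, $\sigma=p$ is always valid. Our results hold for every valid factorization.

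We call a schedule *blind* if it has a factorization with $\sigma=0$. For example, fix in advance any interleaving of the memory operations of all updates on all features, and skip an operation when $x_{i_tk}=0$. Number the updates as they finish reading. Suppose that every chain of overlapping load–store intervals on one feature that involves update $t$ ends before any update numbered above $t+\tau$ begins. Define $(S_t)_{kk}$ as the fate that the write would have if executed. This depends only on the other updates' samples, so the schedule is blind, even on sparse data.

## 4 Convergence Analysis

All proofs are in the Appendix. We measure progress by

$$G(w,\alpha)=\sum_i\big[\ell_i(x_i^Tw)+h_i(\alpha_i)+\alpha_ix_i^Tw\big]\ge0.$$

This is the duality gap of the perturbed problem of [6] with $\epsilon=X^T\alpha-w$. It vanishes exactly at the fixed points of the algorithm. Define

$$\chi=\tau\sqrt{\frac{\Lambda}{n\pi_{\min}}},\qquad \mu=\frac{(1+\chi)\Lambda}{\gamma(1+\gamma)},\qquad \theta=\rho^2\mu+\frac{\sigma^2\Lambda}{\gamma}.$$

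### 4.1 Linear Convergence of PASSCoDe-Wild

**Theorem 1.** *Suppose Assumption 1 holds, $\chi\le c(1+\gamma)$ and $\theta\le c$. Then*

$$E\,G(\hat w^t,\alpha^t)\le KN\,e^{-t/(KN)}\,G(w^0,\alpha^0).$$

*Moreover, $(\hat w^t,\alpha^t)$ converges almost surely and in $L^2$ to a point $(\hat w,\hat\alpha)$ with $G(\hat w,\hat\alpha)=0$.*

Taking $\Pi=I$, $\rho=1$ and $\sigma=0$ gives a statement with no condition on the number or pattern of lost writes.

**Corollary 1.** *The conclusions of Theorem 1 hold for every blind schedule if $\tau\le\sqrt{n/\Lambda}$ and $\gamma^2\ge K\Lambda$. They hold for every blind schedule on every data set if $\gamma^2\ge K(1+\tau)n$.*

The proof plays two potentials against each other. The first is a dual objective in the metric $\Pi^{-1}$. It tolerates the sampling noise, but not the variation of $A_t$. The second is $G$. The mean intended step is nearly $-\nabla_wG/n$, so $G$ tolerates any $A_t$, but it is sensitive to the noise. The decrease of $G$ bounds precisely the term that the first potential cannot control.

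### 4.2 Backward Error Analysis for PASSCoDe-Wild

Write $\|v\|_M^2=v^TMv$, and consider the reweighted problems

$$P_\Pi(w)=\tfrac12\|w\|_{\Pi^{-1}}^2+\sum_i\ell_i(x_i^Tw),\qquad D_\Pi(\alpha)=\tfrac12\|X^T\alpha\|_\Pi^2+\sum_ih_i(\alpha_i),$$

with optimal values $P_\Pi^*=-D_\Pi^*$. Expanding the square gives

$$P_\Pi(w)+D_\Pi(\alpha)=G(w,\alpha)+\tfrac12\|\Pi X^T\alpha-w\|_{\Pi^{-1}}^2.\tag{2}$$

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\rho^2L\le c$ and $w^0=\Pi X^T\alpha^0$. Put $\epsilon=\Pi X^T\hat\alpha-\hat w$ and*

$$\zeta=\frac{p+\chi\sqrt p}{1+\gamma}+\rho^2L+\theta.$$

*Then $\hat w$ minimizes $\frac12\|w+\epsilon\|^2_{\Pi^{-1}}+\sum_i\ell_i(x_i^Tw)$, and*

$$E\,P_\Pi(\hat w)-P_\Pi^*\le\tfrac12E\|\epsilon\|_{\Pi^{-1}}^2\le K\zeta\,\big(D_\Pi(\alpha^0)-D_\Pi^*\big).$$

*For nonnegative losses and the start $\alpha^0=0$, this gives $E\,P_\Pi(\hat w)\le(1+K\zeta)P_\Pi^*$.*

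So steady losses act as extra regularization on the contended features. The recomputed vector $X^T\hat\alpha=\Pi^{-1}(\hat w+\epsilon)$ is distorted even when $\epsilon$ is small, which is consistent with its poor accuracy in [6]. With $\Pi=I$, the theorem bounds the perturbation defined in [6].

**Corollary 2 (iterative refinement).** *Repeat the following phase: recompute $w=X^T\alpha$, then run Wild for a uniformly random number of updates below $KN$. Suppose that in each phase the hypotheses of Theorem 2 hold with $\Pi=I$ and $\zeta\le c$. Then each phase halves $E\,D(\alpha)-D^*$.*

The recomputation is one pass over the data and can be divided among threads by feature. Relative accuracy $\varepsilon$ for the original dual problem therefore costs $O(N\log(1/\varepsilon))$ updates, $O(\log(1/\varepsilon))$ barriers, and no atomic writes to $w$.

**Corollary 3 (hinge loss).** *Let $\ell_i(z)=C(1-z)_+$ and start from zero. Suppose Assumption 1 holds, $\chi\le1/8$, and $m\ge1$ is an integer with $(\rho+\sigma)^2\Lambda m\le1/20$. For $t$ uniform in $\{0,\dots,mn-1\}$,*

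$$E\,P_\Pi(\hat w^t)-P_\Pi^*\lesssim\Big(\frac1m+(\rho+\sigma)^2\Lambda m+p+\chi\sqrt p\Big)P_\Pi^*+C\sqrt{nP_\Pi^*/m}.$$

### 4.3 Least Squares

**Theorem 3.** *Let $\ell_i(z)=(z-y_i)^2/(2\gamma)$. Suppose Assumption 1 holds with $\tau=0$, that $\sigma=0$, and that $(A_t)$ is any deterministic sequence with $\rho^2L\le c$. Then Theorems 1 and 2 hold without the condition on $\theta$, and with $\theta$ deleted from $\zeta$.*

## 5 Divergence with Two Threads

**Theorem 4.** *Let $\gamma>0$. In each case below there are a data set and a two-thread schedule, with $\tau=0$ and $\Pi=I$, for which $E(\|\hat w^t\|+\|\alpha^t\|)$ grows exponentially along an arithmetic progression of times.*

*(a) Least squares from zero, with $\rho=0$, any given $\sigma\in(0,1]$, and $\Lambda\le2+192\gamma/\sigma^2$.*

*(b) Least squares from zero, with $\sigma=0$, any given $\rho\in(0,1]$, and $\Lambda\le K(1+\gamma)^2/\rho^2$.*

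*(c) The squared-hinge SVM from a feasible start with $w^0=X^T\alpha^0$. The schedule is deterministic and periodic, and loses at most any given fraction $f\in(0,1)$ of the writes. Here $\Lambda\le K_f(1+\gamma)^2$, where $K_f$ depends only on $f$.*

For $\gamma\gtrsim1$, parts (a) and (b) match the two terms of $\theta$, and part (c) matches Corollary 1. The scheduler in (b) looks at the current iterate. By Theorem 3 this matters: for least squares with $\gamma=1$, it lowers the tolerable $\rho$ from at least order $(\log\Lambda)^{-1/2}$ to order $\Lambda^{-1/2}$. In (c) the scheduler looks at nothing. The kink of the loss turns sampling noise into a steady drift.

## 6 Conclusions

Wild tolerates steady memory conflicts, which reweight the regularizer and add a controlled amount of noise. It is endangered by conflicts whose probability varies, and for smooth losses with $\gamma\gtrsim1$ we have determined the safe amount of variation up to constants. Our divergence results concern expectations, and we make no claim about almost sure divergence. The sharp threshold in $\rho$ for $\gamma\ll1$, and the necessity of the logarithm in Theorem 3, remain open.

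## References

1. L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
2. Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254.
3. B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 1970.
4. C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.
5. J. Hofbauer, S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete Contin. Dyn. Syst. B*, 2006.
6. C.-J. Hsieh, H.-F. Yu, I. S. Dhillon. PASSCoDe: Parallel asynchronous stochastic dual co-ordinate descent. *ICML*, 2015. arXiv:1504.01365.
7. R. Leblond, F. Pedregosa, S. Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. arXiv:1801.03749.
8. J. Liu, S. J. Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. arXiv:1403.3862.
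9. D. A. Lorenz, S. Rose, F. Schöpfer. The randomized Kaczmarz method with mismatched adjoint. arXiv:1803.02848.
10. H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970.
11. P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 2002.
12. S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
13. J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. 1963.
14. H. Zhang, C.-J. Hsieh. Fixing the convergence problems in parallel asynchronous dual coordinate descent. *ICDM*, 2016.
15. S.-Y. Zhao, G.-D. Zhang, W.-J. Li. Lock-free optimization for non-convex problems. arXiv:1612.03441.

## Appendix A: Convergence and Backward Error

### A.1 Notations and Propositions

Define the virtual iterate and its increment by

$$w^t=w^0+\sum_{s<t}\delta_s\,E[S_s\mid\mathcal F_t]\,x_{i_s},\qquad\Delta_t=w^{t+1}-w^t.$$

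Then $w^t$ is $\mathcal F_t$-measurable, and entrywise

$$|\hat w^t-w^t|\le e_t:=\sum_{s=t-\tau}^{t-1}|\delta_s||x_{i_s}|.$$

Terms with negative indices are zero. For each fixed $t$ the iterates are bounded, so all expectations below are finite.

Let $\delta_{t,i}$ be the step taken if $i_t=i$, and set

$$v_t=\frac1n\sum_i\delta_{t,i}x_i,\qquad b_t'=\frac1n\sum_i\delta_{t,i}B_{t,i}x_i,\qquad b_t=A_tv_t+(I-A_t)b_t'.$$

With $W_t=\Pi(I-A_t)$, equation (1) gives

$$E[\Delta_t\mid\mathcal F_t]=W_t(v_t-b_t')=\Pi(v_t-b_t).\tag{3}$$

We use the scalars

$$q_t=E\delta_t^2,\qquad \nu_t=E\|\Delta_t\|^2_{\Pi^{-1}},\qquad \kappa_t=\tfrac1nE\||X|e_t\|^2,\qquad G_t=E\,G(w^t,\alpha^t),$$

$$g_t=E\big[h_{i_t}(\alpha^t_{i_t})-h_{i_t}(\alpha^{t+1}_{i_t})-\delta_tx_{i_t}^T\hat w^t-\tfrac12\delta_t^2\big],\qquad H_t=G_t+(1+\gamma)\sum_{s=t-\tau}^{t-1}q_s.$$

By the definition of $\Lambda$,

$$E\|v_t\|^2\le\Lambda q_t/n,\qquad E\|b_t'\|^2\le\sigma^2\Lambda q_t/n.\tag{4}$$

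For an integer interval $\mathcal I=[a,b)$, write

$$\Gamma=\sum_{t\in\mathcal I}g_t,\qquad Q=\sum_{s=a-\tau}^{b-1}q_s,\qquad\beta=\sum_{t\in\mathcal I}(E\|b_t\|_\Pi^2)^{1/2}.$$

**Proposition 1.** *We have $g_t\ge\frac{1+\gamma}2q_t$ and $G_t\le N\big(2g_t+\frac{\kappa_t}{1+\gamma}\big)$.*

*Proof.* The subproblem in step 2 is $(1+\gamma)$-strongly convex, which gives the first claim.

Let $F(u)=h_i(u)+uz$, with minimizer $u^*$. The $i$th term of $G$, as a function of the margin $z$, is $G^{(i)}(z)=F(\alpha_i)-F(u^*)$. By $\gamma$-strong convexity, the trial step $\delta=\frac{\gamma}{1+\gamma}(u^*-\alpha_i)$ satisfies

$$F(\alpha_i)-F(\alpha_i+\delta)-\tfrac12\delta^2\ge\tfrac{\gamma}{1+\gamma}G^{(i)}(z).$$

The actual step does at least as well at the margin that was read. Since $G^{(i)}$ is nonnegative and $1/\gamma$-smooth,

$$G^{(i)}(z')\le2G^{(i)}(z)+(z'-z)^2/\gamma.\tag{5}$$

Take $z'=x_i^Tw^t$, use $|z'-z|\le|x_i|^Te_t$, and sum over $i$. ∎

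In particular,

$$(1+\gamma)Q\le2\Gamma+H_a,\quad\text{and the term }H_a\text{ can be omitted if }a=0.\tag{6}$$

**Proposition 2.** *For every interval,*

$$\sum_{\mathcal I}\kappa_t\le\chi^2Q,\qquad\sum_{\mathcal I}\nu_t\le(1+2\chi)Q,\qquad\sum_{\mathcal I}E\|\Delta_t-\delta_t\Pi x_{i_t}\|_{\Pi^{-1}}^2\le(p+2\chi\sqrt p)Q.$$

*Proof.* The first bound follows from $\kappa_t\le\frac{\Lambda\tau}n\sum_{s=t-\tau}^{t-1}q_s$.

For the second, write $\Delta_t=\sum_{s=t-\tau}^t\delta_sZ_{s,t}x_{i_s}$, where

$$Z_{s,s}=E[S_s\mid\mathcal F_{s+1}],\qquad Z_{s,t}=E[S_s\mid\mathcal F_{t+1}]-E[S_s\mid\mathcal F_t]\quad(t>s).$$

Let $E_s$ denote expectation given $\mathcal F_s$ and $i_s$. Martingale increments are orthogonal, so for $r<s$ we have, entrywise,

$$E_s\sum_{t\ge s}Z_{s,t}^2=E_sS_s^2\le\Pi,\qquad E_s\sum_{t\ge s}Z_{r,t}^2=E_s\big(S_r-E[S_r\mid\mathcal F_s]\big)^2\le I.$$

Expand $\sum_{\mathcal I}\nu_t$. The diagonal terms of update $s$ contribute at most $q_s$. By Cauchy–Schwarz, a pair $r<s\le r+\tau$ contributes at most

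$$2\pi_{\min}^{-1/2}E\big[|\delta_r\delta_s|\,|x_{i_r}|^T|x_{i_s}|\big]\le2\sqrt{\frac{\Lambda q_rq_s}{n\pi_{\min}}}\le\frac\chi\tau(q_r+q_s).$$

Here we used that $i_s$ is uniform given $\mathcal F_s$. Each update lies in at most $2\tau$ pairs, which proves the second bound.

For the third, replace $Z_{s,s}$ by $Z_{s,s}-\Pi$. With $\bar S=E_sS_s\le\Pi$,

$$E_s(S_s-\Pi)^2=\bar S(I-\Pi)+\Pi(\Pi-\bar S)\le\Pi(I-\bar S)\le p\Pi.$$

So the bound on the diagonal terms gains a factor $p$, and the bound on the pairs gains a factor $\sqrt p$. ∎

### A.2 The Two Potentials

**Lemma 1.** *Let $\chi\le(1+\gamma)/8$, and let $w^\circ$ be bounded and $\mathcal F_a$-measurable. Put*

$$\Psi_t=E\big[\tfrac12\|w^t-w^\circ\|_{\Pi^{-1}}^2+G(w^\circ,\alpha^t)\big],\qquad\Phi=\Psi_a+(1+\gamma)\sum_{s=a-\tau}^{a-1}q_s.$$

*Then*

$$\Psi_b+\tfrac12\Gamma\le\Phi-\sum_{\mathcal I}E\langle w^t-w^\circ,b_t\rangle.\tag{7}$$

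*Moreover, $\Gamma\le4\Phi+5\beta^2$, and $R:=\max_{a\le t\le b}(E\|w^t-w^\circ\|^2_{\Pi^{-1}})^{1/2}\le2\beta+\sqrt{2\Phi}$.*

*Proof.* Expanding the square and using (3),

$$\Psi_{t+1}-\Psi_t=-g_t+\tfrac12(\nu_t-q_t)+E\,\delta_tx_{i_t}^T(w^t-\hat w^t)-E\langle w^t-w^\circ,b_t\rangle.$$

The third term is at most $\sqrt{q_t\kappa_t}$. By Propositions 2 and 1, the second and third terms sum over $\mathcal I$ to at most

$$\tfrac12\sum_{s=a-\tau}^{a-1}q_s+2\chi Q\le(1+\gamma)\sum_{s=a-\tau}^{a-1}q_s+\tfrac12\Gamma.$$

This proves (7). Applying it to all initial segments of $\mathcal I$ shows that both $R^2/2$ and $\Gamma/2$ are at most $\Phi+R\beta$. The last two claims follow. ∎

**Lemma 2.** *Let $\gamma\ge7$, $\chi\le c(1+\gamma)$ and $\sigma^2\Lambda\le c\gamma$. Then*

$$\Gamma+\frac n2\sum_{\mathcal I}E\|v_t\|_{W_t}^2\le G_a+\big(\tfrac18+2\mu\big)(1+\gamma)Q.\tag{8}$$

*Proof.* Optimality in step 2 says that $\alpha_i+\delta=-\ell_i'(x_i^T\hat w+\delta)$. Hence $\nabla_wG(w^t,\alpha^t)=-nv_t+f_t$, where

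$$f_t=\sum_i\big(\ell_i'(x_i^Tw^t)+\alpha_i^t+\delta_{t,i}\big)x_i,\qquad E\|f_t\|^2\le\frac{2n\Lambda}{\gamma^2}(\kappa_t+q_t).$$

Completing the square gives

$$\langle-nv_t+f_t,\,W_t(v_t-b_t')\rangle\le-\frac n2\|v_t\|_{W_t}^2+\frac{\|f_t\|^2}{2n}+\frac n2\|b_t'\|^2.$$

The function $G$ is $\Lambda/\gamma$-smooth in $w$. Its bilinear part contributes the cross term $E\,\delta_tx_{i_t}^T\Delta_t\le(q_t+\nu_t)/2$. Together with (3) and (4), this yields

$$G_{t+1}-G_t\le-g_t-\frac n2E\|v_t\|^2_{W_t}+\sqrt{q_t\kappa_t}+\frac{1+\Lambda/\gamma}2\nu_t+\frac{\Lambda}{\gamma^2}(\kappa_t+q_t)+\frac{\sigma^2\Lambda}2q_t.$$

By Proposition 2 and $\chi\le\gamma$, the last four terms sum over $\mathcal I$ to at most

$$\Big(\tfrac12+2\chi+\tfrac12\sigma^2\Lambda+\frac{2(1+\chi)\Lambda}\gamma\Big)Q\le\big(\tfrac18+2\mu\big)(1+\gamma)Q.$$

Since $G_b\ge0$, (8) follows. ∎

A *window* is an interval of length $T=2\lceil124N\rceil$.

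**Lemma 3.** *Assume the hypotheses of Theorem 1 and $\rho\le1/2$. Every window satisfies*

$$\beta^2\lesssim(\rho^2+\theta)H_a+\theta\Gamma.$$

*The window $[0,T)$ also satisfies $\beta^2\lesssim(\rho^2L+\theta)\Gamma$.*

*Proof.* Put $J=\sum_{\mathcal I}(E\|v_t\|^2_\Pi)^{1/2}$. By Cauchy–Schwarz and Proposition 1,

$$\Big(\sum_{\mathcal I}\sqrt{\Lambda q_t/n}\Big)^2\lesssim\Lambda\Gamma/\gamma.$$

So (4) gives $\beta^2\lesssim\rho^2J^2+\theta\Gamma$ and $J^2\lesssim\Lambda\Gamma/\gamma$. If $\gamma<7$, then $\Lambda/\gamma\le8\mu$, and both claims follow.

Let $\gamma\ge7$, so that $T\lesssim n$. Since $W_t\ge\Pi/2$, equations (6) and (8) give

$$J^2\le T\sum_{\mathcal I}E\|v_t\|_\Pi^2\lesssim(1+\mu)H_a+\mu\Gamma.$$

This proves the first claim.

For the second, let $\Gamma$ refer to $[0,T)$ and put $m=\lceil n/L\rceil$. Propositions 1 and 2 give $\sum_{t<T}G_t\lesssim n\Gamma$. Add (8) over the intervals $[a,T)$ with $0\le a<m$, and use (4). With $\omega_t=\min(t+1,m)+n\gamma/\Lambda$, we obtain

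$$\sum_{t<T}\omega_tE\|v_t\|_\Pi^2\lesssim(1+\mu/L)\Gamma,\qquad\sum_{t<T}\frac1{\omega_t}\le\log\Big(1+\frac\Lambda\gamma\Big)+\frac Tm\lesssim L.$$

By Cauchy–Schwarz, $J^2\lesssim(L+\mu)\Gamma$. ∎

### A.3 Proof of Theorem 1

We claim that every window satisfies

$$\Gamma\le10H_a.\tag{9}$$

Fix a small absolute constant $\rho_0$, and then take $c\ll\rho_0^2$.

- If $\rho\le\rho_0$, apply Lemma 1 with $w^\circ=w^a$, so that $\Phi=H_a$. Lemma 3 gives $5\beta^2\le(H_a+\Gamma)/2$, and (9) follows.
- If $\rho>\rho_0$, then $\mu\le c/\rho_0^2\le1/56$. Since $\Lambda\ge1$, this forces $\gamma\ge7$. Now (6) and (8) give $\Gamma\le H_a+(2\Gamma+H_a)/4$, and (9) follows again.

By Propositions 1 and 2, $\tau\le N$ and (6),

$$\sum_{\mathcal I}H_t\le2N\Gamma+2N(1+\gamma)Q\le N(6\Gamma+2H_a),\tag{10}$$

where $H_a$ can be omitted if $a=0$. By (9), the sum is at most $62NH_a$. So some $a'$ in the second half of the window has $H_{a'}\le H_a/2$. Start the next window at $a'$ and repeat. This gives

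$$\sum_{s\ge t}(G_s+Ng_s)\lesssim N2^{-t/T}G_0.$$

By (5), $E\,G(\hat w^t,\alpha^t)\le2G_t+n\kappa_t/\gamma$. Propositions 1 and 2 now give the stated rate.

Finally, $q_t$ decays geometrically, so $\sum_t|\delta_t|$ converges almost surely and in $L^2$. Hence the iterates converge in both senses. Lower semicontinuity and Fatou's lemma give $G(\hat w,\hat\alpha)=0$. ∎

### A.4 Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* On the first window, apply Lemma 1 with $w^\circ=\arg\min P_\Pi$. By (2), $\Phi=\Phi_0:=D_\Pi(\alpha^0)-D_\Pi^*$. The second part of Lemma 3 then gives

$$\Gamma\lesssim\Phi_0,\qquad\beta^2\lesssim(\rho^2L+\theta)\Phi_0.$$

By (10), some $a'\in[T/2,T)$ has $H_{a'}\lesssim\Phi_0$. From $a'$ on, use the windows of Section A.3 and the first part of Lemma 3. Summing the geometric series,

$$\sum_t(G_t+Ng_t)\lesssim N\Phi_0,\qquad\Big(\sum_t(E\|b_t\|_\Pi^2)^{1/2}\Big)^2\lesssim(\rho^2L+\theta)\Phi_0.\tag{11}$$

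Let $\epsilon_t=\Pi X^T\alpha^t-w^t$, so that $\epsilon_0=0$. Its increment $\delta_t\Pi x_{i_t}-\Delta_t$ has conditional mean $\Pi b_t$. Bound the sum of these means by (11), and the martingale part by Proposition 2. This gives

$$\sup_tE\|\epsilon_t\|_{\Pi^{-1}}^2\lesssim\zeta\Phi_0.\tag{12}$$

Let $t\to\infty$. The objective bound follows from (2) and weak duality. Also, $G(\hat w,\hat\alpha)=0$ means that $\hat\alpha_i=-\ell_i'(x_i^T\hat w)$ for all $i$, which gives the optimality condition of the perturbed problem. For nonnegative losses, $D_\Pi(0)\le0$, which gives the last claim. ∎

*Proof of Corollary 2.* By (2), $E\,D(\alpha^t)-D^*\le G_t+\frac12E\|\epsilon_t\|^2$. Average over $t<KN$ and apply (11) and (12). The result is $O(1/K+\zeta)\Phi_0\le\Phi_0/2$. ∎

*Proof of Corollary 3.* Proposition 2, Lemma 1 and the bound $g_t\ge q_t/2$ hold with $\gamma=0$. On $[0,mn)$, equation (4) gives $\beta^2\le2(\rho+\sigma)^2\Lambda m\Gamma\le\Gamma/10$. Lemma 1 with $w^\circ=\arg\min P_\Pi$ then gives $\Gamma\le8P_\Pi^*$. As in (12),

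$$E\|\epsilon_t\|^2_{\Pi^{-1}}\lesssim\beta^2+(p+\chi\sqrt p)\Gamma.$$

In the notation of Proposition 1, $-\delta\in\partial F(\alpha_i+\delta)$ and $F$ has domain $[0,C]$. Thus $F(\alpha_i+\delta)-\min F\le C|\delta|$. Since $G^{(i)}$ is $C$-Lipschitz,

$$E\,G(\hat w^t,\alpha^t)\le n\big(2g_t+C\sqrt{q_t}+2C\sqrt{\kappa_t}\big).$$

The average of this over $t$ is $O(\Gamma/m+C\sqrt{n\Gamma/m})$. The average of $E\|\hat w^t-w^t\|^2_{\Pi^{-1}}$ is at most $\tau^2Q/(\pi_{\min}mn)\le Q/m$. Now apply (2). ∎

### A.5 Proof of Theorem 3

Fix a window and a reference $w^\circ$. Put $\alpha^\circ=(y-Xw^\circ)/\gamma$ and $\xi_t=(w^t-w^\circ,\alpha^t-\alpha^\circ)$. Then $\Psi_t=E\psi(\xi_t)$, where

$$\psi(w,\alpha)=\tfrac12\|w\|_{\Pi^{-1}}^2+\tfrac\gamma2\|\alpha\|^2.$$

The residual $r=y-Xw-\gamma\alpha$ and the mean step $v=X^Tr/(n(1+\gamma))$ are linear in $\xi$. Therefore $\xi_{t+1}=M_t\xi_t+m_t$, with deterministic matrices $M_t$ and martingale differences $m_t$. These satisfy

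$$E\psi(m_t)\le\tfrac12(\nu_t+\gamma q_t)\le g_t.$$

So $\xi_t$ is a sum of uncorrelated solutions of the mean recursion $\xi\mapsto M_t\xi$, started from $\xi_a$ and from each $m_t$.

Consider one such solution, with initial value $\psi_0$ of $\psi$. Index its steps by $k=0,1,\dots$, mark its quantities by bars, and put $\bar g_k=\|\bar r_k\|^2/(2n(1+\gamma))$. By Jensen's inequality the one-step bound in Lemma 1 holds for it, and hence so do the conclusions of that lemma.

At each step the residual is multiplied by $I-\frac{XWX^T+\gamma I}{n(1+\gamma)}$, where $W\ge\Pi/2$ is the current $W_t$. This matrix is symmetric with spectrum in $[0,1]$. It follows that

$$2\bar g_{k+1}\le2\bar g_k-\tfrac12\|\bar v_k\|_\Pi^2.$$

Summing by parts and using (4),

$$\sum_k\Big(k+1+\frac{n(1+\gamma)}\Lambda\Big)\|\bar v_k\|_\Pi^2\le6\bar\Gamma.$$

The reciprocals of these weights sum to $O(L)$ over a window, so $\bar\beta^2\lesssim\rho^2L\bar\Gamma$. Lemma 1 now gives

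$$\bar\Gamma+\bar R^2\lesssim\psi_0,\qquad\bar\beta^2\lesssim\rho^2L\psi_0,\qquad\bar R\bar\beta\lesssim\rho\sqrt L\,\psi_0.$$

Cross terms between different solutions have mean zero. Hence, for sums over any initial segment of the window,

$$\Big|\sum E\langle w^t-w^\circ,b_t\rangle\Big|\lesssim\rho\sqrt L\,(\Psi_a+\Gamma),\qquad E\Big\|\sum b_t\Big\|_\Pi^2\lesssim\rho^2L\,(\Psi_a+\Gamma).$$

The first bound and (7) give $\Gamma\le10\Psi_a$. The second bounds the sum of conditional means in the proof of (12), window by window. The rest of Sections A.3 and A.4 is unchanged. ∎

## Appendix B: Proof of Theorem 4

### B.1 Notations

One thread performs the even updates and the other performs the odd updates. The last write of an even update, say to $w_k$, can be lost as follows. Pause the first thread just before this store. Run the second thread until it has loaded $w_k$ in step 3. Then let the first thread store, and let the second finish. All our instances have two nonzero shared features, so this is always possible, and $\hat w^t=w^t$ throughout.

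Put $\eta=1/(1+\gamma)$. In (b) and (c) we may assume that $\eta$ is below any fixed constant. To see this, replace $x_i$ by $(ux_i,\sqrt{1-u^2}\,\mathbf e_i)$, where the new feature is private to instance $i$ and is written first. For both losses, the resulting iteration is a rescaling of the original one with $\eta$ replaced by $u^2\eta$. Since $\Lambda\le n$, it suffices to bound $n$.

In (b) and (c) we use the orthonormal coordinates

$$z=(w_1+w_2)/\sqrt2,\qquad y=(w_1-w_2)/\sqrt2,$$

with unit vectors $e_z,e_y$. Only writes to $w_2$ are lost. Such a loss turns an intended step $(u,u')$ in these coordinates into $\big(\frac{u+u'}2,\frac{u+u'}2\big)$. For a small slope $s$, write $\bar s=\sqrt{1-s^2}$.

### B.2 Proof of Part (a)

Let $n$ be the least even integer that is at least $192\gamma/\sigma^2$. Take $n/2$ copies of $x=(a,b)$ with label $1$ and $n/2$ copies of $x'=(b,a)$ with label $-1$, where $b=(1-\sigma/4)a$ and $a^2+b^2=1$. Each update writes its larger feature last. At even times this write is lost with probability $\sigma$.

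The step on instance $i$ is $\eta r_i$, where $r$ is the residual of Section A.5. Let $U$ be the sum of the residuals of the first group minus that of the second. Initially $U=n$. By symmetry,

$$EU_{t+1}=\big(1-\eta(\lambda_t+\gamma)/n\big)EU_t,\qquad\lambda_t=\tfrac n2(x-x')^TE[S_t\mid x_{i_t}=x]\,x.$$

At odd times $\lambda_t=\lambda:=n\sigma^2a^2/32\ge3\gamma$, and at even times $\lambda_t=-3\lambda$. Put $u=\eta\lambda/n\le1/32$. Two steps multiply $EU$ by at least $(1-4u/3)(1+8u/3)>1$. ∎

### B.3 Proof of Part (b)

Let $s=\varepsilon\rho\sqrt\eta$ for a small absolute constant $\varepsilon$, and let $n$ be the least even integer that is at least $1/(\eta s^2)$. For each sign $\varsigma=\pm1$, take $n/2$ copies of $\bar se_z+\varsigma se_y$ with label $\varsigma$. Put

$$Z=\frac1n\sum_ir_i,\qquad U=\frac1n\sum_i\varsigma_ir_i,\qquad\Sigma=|Z|+|U|.$$

Initially $(Z,U)=(0,1)$. At an even time the write is lost with probability $p_t=\rho\,1\{Z<0\}$, regardless of the sample.

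Given the sign $\varsigma$ of the sample, the mean step is $\eta(Z+\varsigma U)$. Therefore

$$E[\Delta Z\mid\varsigma]=-\eta(Z+\varsigma U)\big((1-\tfrac{p_t}2)\bar s^2+\tfrac{p_t}2\varsigma s\bar s+\tfrac\gamma n\big),$$

$$E[\Delta U\mid\varsigma]=-\eta(Z+\varsigma U)\big((1-\tfrac{p_t}2)\varsigma s^2+\tfrac{p_t}2s\bar s+\varsigma\tfrac\gamma n\big).$$

Follow this by the odd step, which loses nothing. Given $\varsigma$, the mean of $(Z,U)$ after both steps is $(\bar Z,\bar U)+\varsigma(Z',U')$, where

$$\bar Z=(1-k)Z+O(\eta s\Sigma),\qquad\bar U=U+\tfrac12\rho\eta s\bar sZ_-+O(\eta s^2\Sigma),$$

$$Z'=-k'U+O(\eta s\Sigma),\qquad U'=O(\eta s\Sigma),$$

with $k\in[\eta,3\eta]$ and $k'\in[\eta/4,2\eta]$.

The function $F(Z,U)=\sqrt{Z^2+\eta U^2}-2Z$ is convex, and its slope in $Z$ lies in $[-3,-1]$. So

$$F(\bar Z,\bar U)-F(Z,U)\ge\eta Z_+-9\eta Z_--O(\eta s\Sigma).$$

For plane vectors $\mathbf a$ and $\mathbf b$,

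$$\tfrac12\big(\|\mathbf a+\mathbf b\|+\|\mathbf a-\mathbf b\|\big)\ge\big(\|\mathbf a\|^2+\|\mathbf b^\perp\|^2\big)^{1/2},$$

where $\mathbf b^\perp$ is the part of $\mathbf b$ orthogonal to $\mathbf a$. Take $\mathbf a=(\bar Z,\sqrt\eta\,\bar U)$ and $\mathbf b=(Z',\sqrt\eta\,U')$. If $|Z|\le\sqrt\eta|U|$, then $\|\mathbf a\|\asymp\sqrt\eta|U|$ and $\|\mathbf b^\perp\|\gtrsim\eta|U|$. In that case the right side exceeds $\|\mathbf a\|$ by $\Omega(\eta^{3/2}|U|)$. Otherwise $\eta|Z|\ge\eta^{3/2}|U|$. In both cases, Jensen's inequality gives for the two-step change

$$E\,\Delta F+10\eta Z_-\gtrsim\eta^{3/2}\Sigma.$$

Now put $V=U+\rho s\bar sF/20\le2\Sigma$. The terms in $Z_-$ cancel in $E\,\Delta V$. The remaining error is $O(\eta s^2\Sigma)=O(\varepsilon\rho s\eta^{3/2}\Sigma)$. For small $\varepsilon$, we conclude that $E\,\Delta V\ge c\rho s\eta^{3/2}V$. Since $V>0$ initially, $EV$ grows exponentially. ∎

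### B.4 Proof of Part (c)

We choose constants in this order: $a$ small, then $\lambda$ and $M$ large, then $s$, $\varepsilon$ and the bound on $\eta$ small, and finally $n=\lceil K_f'/\eta^2\rceil$ with $K_f'$ large. The data consist of:

- one copy of $e_y$, called the seed;
- a fraction $\lambda\eta(1+O(\eta))$ of *kick* instances, divided equally between $\pm\bar se_z-se_y$;
- copies of $-e_z$ and $e_z$ for the rest, in the ratio $(1+a):(1-a)$ up to rounding.

Each period has $2\lceil M/(2f\eta)\rceil$ updates without loss. These are followed by $2\lceil M/(2\eta)\rceil$ updates in which every even update loses its write to $w_2$. Let $m_t=1/2$ if update $t$ loses a write, and $m_t=1$ otherwise.

**Step 1: reduction to a scalar chain.** The squared-hinge step is $\delta=\eta(1-x_i^Tw+\alpha_i)_+-\alpha_i$. Hence

$$|\delta-\eta(-x_i^Tw)_+|\le\eta+\alpha_i.\tag{13}$$

Define

$$Y=\eta sy_+,\qquad\mathcal E=1+\frac{y_-+\sum_i\alpha_i}{n\eta},\qquad V=Y+|z|+\mathcal E.$$

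Condition on the start of a period, and give it index $0$. Let $K_1$ denote constants depending only on $a,\lambda,M,f$.

By (13), $E[|\delta_t|\mid\mathcal F_t]\le K_1\eta V_t$. Also $|V_{t+1}-V_t|\le4|\delta_t|$. Grönwall's inequality therefore gives, within the period,

$$E|\delta_t|\le K_1\eta V_0,\qquad E|Y_t-Y_0|\le K_1\eta V_0,\qquad E|\mathcal E_t-\mathcal E_0|\le\frac{K_1V_0}{n\eta}.\tag{14}$$

Call a quantity *negligible* if its $L^1$ norm is at most

$$\mathcal N=K_1\big[(\sqrt\eta+s)(Y_0+|z_0|)+\mathcal E_0\big].$$

Let $k_t=\pm1$ if the corresponding kick instance is drawn, and $k_t=0$ otherwise. Put $\varphi(z)=z+a|z|$. By (13) and (14), the intended step in $z$ is

$$k_tY_0-\tfrac\eta2\varphi(z_t)+d_t,$$

up to an error of $L^1$ norm at most $\eta\mathcal N$. Here $d_t$ is a martingale difference with $|d_t|\le2\eta|z_t|$, coming from the instances $\pm e_z$. The intended step in $y$ has $L^1$ norm at most $\eta\mathcal N$.

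Davis's inequality [3] states that the expected maximum modulus of a martingale started at zero is at most a constant times the expected square root of the sum of its squared increments. So the partial sums of $m_td_t$ have $L^1$ norm at most $K_1\sqrt\eta\,E\max_t|z_t|$. By (14) they are negligible.

By Grönwall's inequality again, $z_t-\xi_t$ is negligible, where

$$\xi_{t+1}=\xi_t+m_t\big(k_tY_0-\tfrac\eta2\varphi(\xi_t)\big),\qquad\xi_0=z_0.$$

Up to negligible terms, the mean change of $y$ over the period is $-\frac\eta4\sum E\varphi(\xi_t)$, summed over the updates that lose a write. In the second phase $m_t$ alternates between $\frac12$ and $1$, and $E|\xi_{t+1}-\xi_t|\le K_1\eta V_0$. So, up to negligible terms, the mean change of $\xi$ over that phase is three times this quantity. Writing "mid" and "end" for the ends of the two phases,

$$Ey_{\rm end}-y_0\ge\tfrac13\big(E\xi_{\rm end}-E\xi_{\rm mid}\big)-\mathcal N.\tag{15}$$

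**Step 2: the scalar chain.** Each step of the chain contracts distances by a factor of at most $1-\eta/8$. Replacing $\xi_0$ by $0$ thus changes $\xi_{\rm mid}$ and $\xi_{\rm end}$ by at most $e^{-M/8}|z_0|$. Make this replacement, and put $\omega=\sqrt\lambda\,Y_0$. In this step all $O(\cdot)$ constants are absolute.

Let $\xi_t^\circ$ be the same chain with $a=0$. It is a sum of independent centered terms, each bounded by $Y_0$. Its variance satisfies

$$\operatorname{Var}\xi^\circ_{t+1}=(1-m_t\eta/2)^2\operatorname{Var}\xi^\circ_t+m_t^2\eta\omega^2(1+O(\eta)).$$

The variance is therefore always at most $2\omega^2$. Up to $O(e^{-M/8}+\eta)\omega^2$, it equals $\omega^2$ in the second half of the first phase. To the same accuracy, it equals $\frac{5/8}{3/4}\omega^2=\frac56\omega^2$ in the second half of the second phase.

The $L^1$ Berry–Esseen theorem [1] bounds the Wasserstein distance from a sum of independent centered variables to the Gaussian of equal variance by a constant times the sum of their third absolute moments divided by that variance. Here this bound is $O(Y_0)$. Contraction also gives $E|\xi_t-\xi_t^\circ|=O(a\omega)$. Hence

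$$E|\xi_t|=\sqrt{\tfrac2\pi\operatorname{Var}\xi_t^\circ}+O(a+\lambda^{-1/2})\,\omega.$$

The mean of the chain obeys

$$E\xi_{t+1}=(1-m_t\eta/2)E\xi_t-a(m_t\eta/2)E|\xi_t|.$$

So $E\xi_t$ is $-a$ times an exponentially weighted average of the earlier values of $E|\xi|$. It follows that

$$E\xi_{\rm end}-E\xi_{\rm mid}=a\omega\Big[\sqrt{\tfrac2\pi}\Big(1-\sqrt{\tfrac56}\Big)+O\big(a+\lambda^{-1/2}+e^{-M/8}+\eta\big)\Big]\ge0.06\,a\omega.$$

Restoring $\xi_0=z_0$ and using (15),

$$E(y_{\rm end})_+\ge(y_0)_++0.02\,a\omega-e^{-M/8}|z_0|-\mathcal N,\qquad E|z_{\rm end}|\le2\omega+e^{-M/8}|z_0|+\mathcal N.\tag{16}$$

If $y_0\le0$, the first inequality is trivial, because then $\omega=0$.

**Step 3: induction over periods.** Let $\bar Y,\bar Z,\bar{\mathcal E}$ be the unconditional means of $Y,|z|,\mathcal E$ at the start of a period. Suppose that

$$\bar Z\le3\sqrt\lambda\,\bar Y,\qquad\bar{\mathcal E}\le\varepsilon\bar Y.\tag{17}$$

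By the order in which the constants were chosen, the mean of $e^{-M/8}|z_0|+\mathcal N$ is at most $0.01a\sqrt\lambda\,\bar Y$. Put $g=0.01a\sqrt\lambda\,\eta s$. By (16) and (14), the values one period later satisfy

$$\bar Y'\ge(1+g)\bar Y,\qquad\bar Z'\le3\sqrt\lambda\,\bar Y',\qquad\bar{\mathcal E}'\le\Big(\varepsilon+\frac{K_1}{n\eta}\Big)\bar Y\le\varepsilon\bar Y'.$$

The last inequality holds because $n\eta^2\ge K_f'$. So (17) is preserved.

Finally, start with dual variable $B$ on the seed and $0$ elsewhere, so that $w^0=Be_y$. Then (17) holds if $B\ge2/(\varepsilon\eta s)$ and $K_f'\ge2/(\varepsilon s)$. Hence $Ey_+$ grows by a factor of at least $1+g$ in every period. ∎
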